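# Tight expansion bounds for online AEMS2 planning in switch monitoring

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how many node expansions the planner AEMS2 needs in the home assistance task of Páll, Tamás and Buşoniu, where a robot turns off switches using noisy sensors and an unreliable arm. Fix any map, any number of switches, and any informative sensors whose readings are never conclusive. Give all actions other than flipping the same reward, and let the horizon $H=1/(1-\gamma)$ be large. With the blind policy and fast informed bounds, AEMS2 certifies an error $\varepsilon\le1/2$ within $(1/\varepsilon)^{O(\log H)}$ expansions. For $\varepsilon\le H^{-2}$, every tree that certifies this error with these bounds needs $(1/\varepsilon)^{\Omega(\log H)}$ expansions. With uninformed bounds the exponent is $\Omega(H)$. The near-optimality exponent, on which the existing guarantee rests, is $\Omega(H^2)$ even with the informed bounds. For a robot that can only observe and flip one switch, we also find the leading constant of the true exponent.**

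## I. Introduction

Online planners for partially observable Markov decision processes (POMDPs) grow a tree of beliefs and evaluate its leaves with precomputed value bounds. AEMS2 [2] is a standard planner of this kind, and it reaches any accuracy $\varepsilon$ in finite time [3]. Páll, Tamás and Buşoniu [1], building on [4], proved that $\tilde O(\varepsilon^{-\beta})$ expansions suffice, where $\beta$ is a near-optimality exponent. They also ran AEMS2 on a switch monitoring robot, using the blind policy and fast informed bounds [5]. They left open how much informed bounds gain, and how complex realistic POMDPs are.

We answer both questions for their switch task, which shows how far their guarantee can be improved. We use the rewards of their simulations, assume that no reading is conclusive, and let $H$ grow with the rest of the task fixed. The exponents of $1/\varepsilon$ are then as follows.

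| Quantity | Leaf bounds | Exponent |
|---|---|---|
| Guarantee $\beta$ of [1] (Proposition 11) | informed | $\Omega(H^2)$ |
| Any certifying tree (Proposition 10) | uninformed | $\Omega(H)$ |
| AEMS2 (Theorem 7) | informed | $O(\log H)$ |
| Any certifying tree (Theorem 8) | informed | $\Omega(\log H)$ |

Thus informed bounds reduce the exponent exponentially, and $\beta$ does not detect the reduction. No other expansion rule gains more than a constant factor in the exponent. For a robot parked at one switch, AEMS2 also attains the optimal leading constant (Theorem 9).

The logarithm has a simple origin. A good policy takes about $\log H$ readings before each flip, and the tree branches at each reading. Since flips can fail, accuracy $\varepsilon$ requires about $\log(1/\varepsilon)$ rounds. The main difficulty is to show that AEMS2 does not get lost among the nearly free actions that gather no useful information.

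Later deterministic guarantees for online search [6], [7] establish valid bounds and convergence, and [8] gives probabilistic bounds for Monte Carlo search. We know of no earlier matching expansion bounds for AEMS2 with informed heuristics. The quasipolynomial planners of [9], [10] are different algorithms, for observable or decodable models; here, moving reveals nothing. Our lower bounds are in the spirit of [11], which studies A* with almost perfect heuristics on deterministic benchmarks. We use reward shaping [15], Wald's likelihood ratio martingales [12], and Chernoff's coefficient [13]. After shaping, the task resembles the anomaly detection problem of [14], where the cost of policies is studied rather than the cost of search.

Section II gives the model, Section III the upper bound, and Section IV the lower bounds. Section V concludes.

## II. Background

### A. The switch monitoring task

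A robot moves on a finite connected set of grid cells of diameter $D$, and knows its cell. There are $k$ switches in distinct cells, each initially on with probability $1/2$, independently. The actions are four deterministic moves, 'stay', 'flip', and 'observe'. A blocked move leaves the robot in place. Steps are of three kinds.

- A *flip* is the action 'flip' in the cell of a switch. It toggles the switch with probability $1-f$. It earns 1 if the switch was on and 0 otherwise.
- A *reading* is the action 'observe' in a sensing cell. Every switch has at least one sensing cell, and each such cell serves one switch. The observation has law $O_1$ if that switch is on and $O_0$ otherwise. These laws may depend on the cell.
- Every other step is *idle*.

Readings and idle steps earn $r$. Flips and idle steps return a fixed null observation. There are $M$ actions and $N$ observations.

*Assumption 1:* We have $0<f<1/2<r<1$. In every sensing cell, $O_1\ne O_0$ and the two laws have the same support.

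The simulations of [1] use $f=0.2$ and $r=0.6$. We do not cover the small bonus for 'stay' in their real experiment. One of their three sensor types has an estimated false positive rate of zero, which Assumption 1 requires to be replaced by some positive number.

The *parked task* has one cell, one switch, and only the actions 'flip' and 'observe'. Everything up to Theorem 8 applies to it as well.

A belief $x$ consists of the robot's cell and the probabilities $p_i$ that the switches are on. Let $m=\sum_ip_i$, and let primes denote next-step quantities. For a sensing cell, let $\mathrm{Ent}=-\sum_zO_1\log O_1$ and $\mathrm{KL}=\sum_zO_1\log(O_1/O_0)$. Both are positive. Define

$$\Gamma=\frac1{\log(1/f)}\;\max_i\;\min_{\text{sensing cells of }i}\frac{\mathrm{Ent}}{\mathrm{KL}}.$$

Positive constants $c,C$ may change from line to line. They depend on the map, switches, sensors, $f$ and $r$, but not on $\gamma$ or $\varepsilon$. **All results assume Assumption 1 and that $H$ exceeds such a constant.** The notation $o(1)$ refers to $H\to\infty$.

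We subtract $r$ from all rewards and $rH$ from all values and bounds, which changes no decision of the planner. The expected reward $\rho$ is then $p_i-r$ for a flip of switch $i$, and 0 otherwise. Put $g=(1-r)/(\gamma(1-f))$, so that $1-r\le g\le1$. A flip gives $p_i'=fp_i+(1-f)(1-p_i)$, and other steps preserve $m$ in expectation. Hence

$$\rho+\gamma g\,\mathrm Em'=\gamma gm-(2r-1)(1-p_i)\,\mathbf 1\{\text{flip of }i\}.\tag{1}$$

In particular, the optimal value satisfies $0\le V^*\le gm$.

### B. Algorithm: AEMS2

Expanding a node adds one child for each action and each observation of positive probability. Node $y$ has belief $x(y)$, depth $d(y)$, and path probability $P(y)$. Bellman backups of leaf bounds $\underline V\le V^*\le\bar V$ give values $l(y)\le V^*(x(y))\le b(y)$. Let $v^*$ be the optimal value at the root. The *gap* of a tree is $b-l$ at the root.

A finite policy $h$ chooses one action at each of its inner nodes and includes all the resulting children. Write $h_y$ for the part of $h$ below $y$, with $y$ regarded as the root. The expected discounted return of $h$ is denoted $L(h)$, $B(h)$, $W(h)$ or $G(h)$ when its leaves are valued by $\underline V$, $\bar V$, $V^*$ or $gm$, respectively. Truncating $h$ cannot decrease $W$, nor, by (1), $G$.

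Among policies ending at leaves of the current tree, the optimistic policy $h^\dagger$ follows actions that attain $b$, and the returned policy $\widehat h$ maximizes $L$. AEMS2 expands a leaf of $h^\dagger$ with the largest contribution

$$c(y)=\gamma^{d(y)}P(y)\,[\bar V(x(y))-\underline V(x(y))].$$

Ties are broken arbitrarily. With $\delta=B-L$, the definitions give

$$\max\{v^*-W(\widehat h),\ \delta(\widehat h)\}\le\text{gap}\le\delta(h^\dagger).\tag{2}$$

Let $n(\varepsilon)$ be the number of expansions AEMS2 needs to reach gap at most $\varepsilon$. Let $n^*(\varepsilon)\le n(\varepsilon)$ be the least number of expansions in any tree with such a gap.

The *informed bounds* are those of [5], computed to convergence. The blind policy bound $\underline V$ is the best value obtained by repeating one action forever. The fast informed bound is $\bar V(x)=\max_u\sum_sx(s)A_u(s)$, where, for state-level rewards $R$, transitions $T$ and observations $O$,

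$$A_u(s)=R(s,u)+\gamma\sum_z\max_{u'}\sum_{s'}T(s,u,s')O(s',u,z)A_{u'}(s').\tag{3}$$

## III. Performance of AEMS2 with Informed Bounds

We first identify the two bounds in this task.

*Lemma 2:* The informed bounds satisfy $\underline V=0$ and $\gamma^Cgm\le\bar V\le gm$. With them, expansions never increase a $b$-value or decrease an $l$-value.

*Proof:* Repeated flips drive $p_i$ to $1/2$ geometrically, so their value is at most $C-(r-1/2)H<0$. Repeating any other step has value 0. Thus $\underline V=0$, and its backup is nonnegative.

The operator in (3) is a monotone contraction. By (1), it maps $A_u=gm$ to something no larger, so $\bar V\le gm$.

Let $A=\max_uA_u$. For a reading or an idle step, $s'$ is determined and $A_u(s)=\gamma A(s')$. In particular, $A_{\text{observe}}=\gamma A$, and so $A\ge0$. Suppose that in state $s$ the robot is at a switch that is on, and let $s^-$ be the same state with that switch off. Choosing $u'=\text{observe}$ in (3) gives

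$$A(s)\ge1-r+\gamma^2[fA(s)+(1-f)A(s^-)],$$

so $A(s)\ge\gamma^C(g+A(s^-))$. Walking to a switch costs a factor of at worst $\gamma^D$. Induction on the number of switches that are on gives $A\ge\gamma^Cgm$. Using $u=\text{observe}$ then gives the lower estimate for $\bar V$.

Finally, moving the maximum over $u'$ inside the sum over $s$ shows that the Bellman backup of $\bar V$ is at most $\bar V$. ■

Define the *mass* of a node as $\mu(y)=\gamma^{d(y)}P(y)\,m(x(y))$. By Lemma 2,

$$g\mu(y)/2\le c(y)\le g\mu(y).\tag{4}$$

We next need an estimate of $V^*$ that stays accurate when all the $p_i$ are tiny. In each sensing cell, the function $\theta\mapsto\sum_zO_1(O_1/O_0)^\theta$ is convex, with value 1 and slope $\mathrm{KL}$ at zero. It therefore equals $1/\gamma$ at a unique positive point, which is at most $C/H$. Let $\theta_i$ be the smallest such point over the cells of switch $i$, and put

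$$\theta=\max_i\theta_i,\qquad\phi_i=p_i^{1+\theta_i},\qquad\Phi=\sum_i\phi_i.$$

The *waste* of a step is $w=\Phi-(1-p_j)\phi_j$ for a reading of switch $j$, and $w=\Phi$ otherwise.

*Lemma 3:* Every step satisfies

$$\rho+\gamma g\,\mathrm E\Phi'\le g\Phi-gw/H,\tag{5}$$

and every belief satisfies

$$V^*\ge(1-C\log H/H)\,g\Phi.\tag{6}$$

*Proof:* Idle steps satisfy (5) with equality. For a reading of $j$, convexity gives

$$\mathrm E\phi_j'=\phi_j\sum_zO_1^{1+\theta_j}[p_jO_1+(1-p_j)O_0]^{-\theta_j}\le\phi_j[p_j+(1-p_j)/\gamma],$$

which implies (5). For a flip of $j$, use (1), $\phi_j'\le p_j'$, and the tangent inequality $\phi_j\ge p_j-\theta_j(1-p_j)$. As $\theta\le2r-1$, these give $\rho+\gamma g\phi_j'\le\gamma g\phi_j$, and (5) follows.

For (6), assume $\Phi>0$ and use a policy that works in phases. A phase selects $j$ with the largest $\phi_j$. Let $p$ be the current value of $p_j$. If $p<1-1/H$, the robot walks to a cell attaining $\theta_j$ and reads until $p_j\le p/2$ or $p_j\ge1-1/H$. Call this time $S$, with $S=0$ if no reading is needed. If now $p_j\ge1-1/H$, the robot walks to the switch and flips it. Let $S'$ be the length of the phase.

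The log-odds of $j$ have bounded increments. If the switch is on, they have positive drift and must rise by at most $\log(H/p)$. If it is off, they have negative drift and must fall by at most $\log(2H)$. Wald's identity gives

$$\mathrm ES'\le C[p\log(H/p)+\log H]\le C\log H.$$

Hence $\mathrm E\gamma^{S'}\ge1-C\log H/H$, which controls the switches other than $j$.

During the readings, $1-p_j\ge c/H$, and $\gamma^t\phi_j(1-p_j)^{-\theta_j}$ is a bounded martingale. Also, $\gamma^t\phi_j$ is a supermartingale. Optional stopping gives

$$\gamma^D(c/H)^\theta\phi_j(0)\le\mathrm E[\gamma^S\phi_j(S)]\le\phi_j(0).$$

At the flip, $p_j'\in[f,1/2]$, so $\phi_j'\ge p_j'-C/H$. Then (1) gives $\rho+\gamma g\phi_j'\ge(1-C/H)g\phi_j$. Altogether,

$$\mathrm E\big[\text{discounted phase reward}+\gamma^{S'}g\Phi(S')\big]\ge(1-C\log H/H)\,g\Phi(0).$$

A phase ending without a flip at least halves $\phi_j$, and a flip multiplies $\phi_j(S)$ by at most $2/3$. Therefore

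$$\mathrm E[\gamma^{S'}\phi_j(S')]\le\tfrac23\mathrm E[\gamma^S\phi_j(S)]+\tfrac13\cdot\tfrac12\phi_j(0)\le\tfrac56\phi_j(0).$$

So the expected discounted $\Phi$ shrinks by a factor $1-1/(6k)$ per phase. Summing the losses over all phases proves (6). ■

Since $m-\Phi\le\theta\sum_ip_i\log(1/p_i)\le\theta m\log(k/m)$, we obtain

$$gm-V^*\le\frac CH\,m\log\frac{kH}m\le\frac{C\log H}H.\tag{7}$$

By (1) and (7), we can fix $\eta=C\log H/H$ so that a flip with $p_i<1-\eta$ satisfies

$$\rho+\gamma gm'\le V^*-1/H.\tag{8}$$

Call such flips *careless*, and all other steps *careful*. A careful flip has $p_i\ge\max\{r,3/4\}$ and $p_i'\in[f,1/2]$. A reading multiplies the mass by $\gamma$ times a convex combination of $O_0(z)$ and $O_1(z)$. So there is a constant $\kappa>0$ such that every careful step satisfies

$$\rho\ge0,\qquad\mathrm Em'\le m,\qquad\kappa\mu\le\mu'\le\mu,\qquad\mu'\le(1-\kappa)\mu\ \text{ unless it is idle}.\tag{9}$$

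Call $h$ *locally optimistic* if $G(h_y)\ge V^*(x(y))$ at all its nodes. Truncated optimal policies have this property. So does $h^\dagger$, because $G(h^\dagger_y)\ge b(y)$. By (8), such policies take only careful steps.

A node *has $\ell$ full levels* if the policy has no leaf fewer than $\ell$ steps below it. We show that mass decays quickly over full levels, starting with a rough bound. Subscripts count steps from the node under consideration.

*Lemma 4:* Let $K\ge2$. If a node of a locally optimistic policy has $\ell\ge C\log K\,\log(kHK/m)$ full levels, then $\gamma^\ell\mathrm Em_\ell\le m/K$.

*Proof:* At any node with $j$ full levels, truncation and (1) give $V^*\le gm-(g/H)\sum_{t<j}\gamma^t\mathrm Em_t$. By (7) and (9),

$$j\,\gamma^j\mathrm Em_j\le Cm\log(kH/m).$$

Now let $m$ refer to the node in the statement. As long as $m_t\ge m/(2K)$, a block of $\lceil C\log(kHK/m)\rceil$ steps halves $\gamma^tm_t$ in conditional expectation. After $\lceil\log_22K\rceil$ blocks, the paths satisfying this condition at every block start contribute at most $m/(2K)$. So do the other paths, because $m_t$ is a supermartingale. Further steps cannot increase the total. ■

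This gives a depth quadratic in $\log(1/\varepsilon)$. The waste lets us remove one factor.

*Lemma 5:* Let $\varepsilon\le1/2$. If a locally optimistic policy from the initial belief has $d\ge C\log H\log(1/\varepsilon)$ full levels, then $\gamma^d\mathrm Em_d\le\varepsilon$.

*Proof:* For $\varepsilon\ge1/H$, apply Lemma 4 with $K=k/\varepsilon$. Assume now $\varepsilon<1/H$.

Consider a node with $m\ge\varepsilon/2$ and $\ell=\lceil C\log H\log(1/\varepsilon)\rceil$ full levels. Apply Lemma 4 with $K=H$, and then discount over $C\log(2k/\varepsilon)$ further steps. Since $\theta\le C/H$, this gives

$$\gamma^\ell\mathrm Em_\ell\le m(m/k)^\theta/H\le\Phi/H,$$

where the last step uses convexity. Truncation at depth $\ell$ and (5) then yield

$$V^*\le g\Phi-\frac gH\sum_{t<\ell}\gamma^t\mathrm Ew_t+\frac{g\Phi}H.$$

Comparing with (6),

$$\sum_{t<\ell}\gamma^t\mathrm Ew_t\le C\Phi\log H.\tag{10}$$

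Let $X_t=\sqrt{\gamma^t\Phi_t}$. By (5) and (9), the ratio $\xi=\gamma\Phi'/\Phi$ has mean at most 1, so $X_t$ is a supermartingale.

Call a step *focused* if $w\le\Phi/2$. It is then a reading of a switch $j$ with $p_j\le1/2$ and $\phi_j\ge\Phi/2$. An observation with $O_1(z)<O_0(z)$ has probability at least $c$ and gives $\xi\le1-c$. Since $2\sqrt\xi=1+\xi-(1-\sqrt\xi)^2$, a focused step has $\mathrm E\sqrt\xi\le1-c$.

By telescoping, the expected sum of $X_t$ over focused steps is at most $CX_0$. On the other steps, $X_t^2\le2\gamma^tw_t$. For $j\le\ell$, Cauchy–Schwarz and (10) therefore give

$$j\,\mathrm EX_j\le\sum_{t<j}\mathrm EX_t\le\big(C+C\sqrt{j\log H}\big)X_0.$$

So a block of $\ell_1=\lceil C\log H\rceil$ steps halves $X$ in expectation. We may assume $\ell_1\le\ell$, since enlarging $\ell$ does not affect the constant in (10).

Run $J$ such blocks from the root, with $d\ge J\ell_1+\ell$. Paths on which $m_t<\varepsilon/2$ at some block start contribute at most $\varepsilon/2$ to $\gamma^d\mathrm Em_d$. Since $p_i\le\sqrt\Phi$, we have $\gamma^tm_t\le kX_t$. The remaining paths thus contribute at most $k^{3/2}2^{-J}$. Take $J=\lceil C\log(1/\varepsilon)\rceil$. ■

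An idle step reduces the mass only by the factor $\gamma$. A node of mass $\zeta$ could therefore lie at depth about $H\log(1/\zeta)$. The next lemma shows that AEMS2 does not go that deep.

*Lemma 6:* Let $\zeta\le1/2$. If all nodes selected by AEMS2 up to and including some iteration have mass at least $\zeta$, then they have depth at most $C\log(1/\zeta)$.

*Proof:* Let $F(x,s)>0$ be the supremum of $G(h)$ over finite careful policies from $x$ whose leaves all have mass at most $s$, measured with $x$ as the root. If $x$ and $x'$ differ only in the robot's cell, then for $j\ge0$,

$$F(x,se^{-j})\ge\gamma^{2D+1+j/\kappa}F(x',s).\tag{11}$$

Indeed, take a policy for $(x',s)$ and precede it by a walk from $x$ to $x'$. At each leaf, append a walk to a sensing cell and $\lceil j/\kappa\rceil$ readings. Then (11) follows from (9), because readings preserve $m$ in expectation.

Consider the tree at the moment a node $y^\dagger$ is selected. For $y$ on the path to $y^\dagger$, let $\zeta(y)$ be the least mass of a node selected so far in the subtree of $y$, including $y^\dagger$. Put $s(y)=\zeta(y)/(\gamma^{d(y)}P(y))$. We claim that

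$$\gamma^CF(x(y),s(y)/2)\le b(y)\le F(x(y),2s(y)).\tag{12}$$

When the node attaining $\zeta(y)$ was selected, $h^\dagger$ passed through $y$. By (4), all its leaves had mass at most $2\zeta(y)$. At that time $b(y)\le G(h_y^\dagger)\le F(x(y),2s(y))$, and $b(y)$ has not increased since.

For the other inequality, take a policy $h$ admitted in $F(x(y),s(y)/2)$. None of its leaves has been expanded, by the definition of $\zeta(y)$. We can thus truncate it to a policy $h'$ ending at leaves of the tree. Lemma 2 and $\rho\ge0$ give $b(y)\ge B(h')\ge\gamma^CG(h')\ge\gamma^CG(h)$. This proves (12).

Now take a maximal run of $\ell$ idle steps on the path, from $y$ to $y'$. These actions attain $b$, so $b(y)=\gamma^\ell b(y')$. Apply (12) at both ends, and (11) with

$$j=\log\frac{4s(y')}{s(y)}=\log4+\log\frac{\zeta(y')}{\zeta(y)}+\ell\log\frac1\gamma.$$

We obtain $\ell\le C+j/\kappa$. Since $\log(1/\gamma)\le\kappa/2$, it follows that

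$$\ell\le C+C\log\big(\zeta(y')/\zeta(y)\big).$$

By (9), the path has at most $C\log(1/\zeta)$ steps that are not idle, and the number of idle runs is at most one larger. Along the path, $\zeta(\cdot)$ is nondecreasing and lies in $[\zeta,k]$. Summing over the runs completes the proof. ■

*Theorem 7:* With the informed bounds and any tie-breaking, $n(\varepsilon)\le(1/\varepsilon)^{C\log H}$ for all $\varepsilon\le1/2$. After any number $n\ge1$ of expansions, $v^*-W(\widehat h)\le k\,n^{-c/\log H}$.

*Proof:* Take $d=\lceil C\log H\log(1/\varepsilon)\rceil$ as in Lemma 5, and $\zeta=\kappa^d/4$. By Lemma 6, at most $(MN)^{Cd}$ expansions precede the first selection of a node with mass below $\zeta$.

At that selection, every leaf of $h^\dagger$ has mass below $2\zeta$, by (4). The root has mass at least $1/2$, so (9) shows that $h^\dagger$ has $d$ full levels. Hence $\delta(h^\dagger)\le\gamma^d\mathrm Em_d\le\varepsilon$. Both claims follow from (2), since the gap starts at most $k/2$ and never increases. ■

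## IV. Lower Bounds

### A. The logarithm is necessary

The next result applies to every expansion rule. It also allows bounds much tighter than the informed ones.

*Theorem 8:* There is $\omega=(\Gamma+o(1))\log H$ with the following property. Suppose that valid leaf bounds satisfy $\bar V-\underline V\ge am$ for some $0<a\le1/H$. Then, for every $\varepsilon>0$,

$$1+Nn^*(\varepsilon)\ge(ca/\varepsilon)^\omega.$$

In particular, with the informed bounds, $n^*(\varepsilon)\ge(1/\varepsilon)^{c\log H}$ for all $\varepsilon\le H^{-2}$.

*Proof:* Take a tree with $n$ expansions and gap at most $\varepsilon$. Fix a switch $i$ attaining the maximum in $\Gamma$, and write $p=p_i$. Stop each path of $\widehat h$ at the first node that

1. is a leaf,
2. takes a careless flip, or
3. begins $D+1$ consecutive idle steps of $\widehat h$.

Let $\mathcal S$ be the set of stopping nodes. Then $|\mathcal S|\le1+Nn$ and $\sum_{\mathcal S}P(y)=1$.

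In case 1, $\bar V-\underline V\ge ap$. In case 2, $V^*-W(\widehat h_y)\ge1/H$ by (8). In case 3, the same cell can be reached in at most $D$ steps, so $W(\widehat h_y)\le\gamma V^*$. By (6), the loss is then at least $cp^{1+\theta}/H$. The stopping nodes have disjoint subtrees, so (2) gives

$$\sum_{y\in\mathcal S}\gamma^{d(y)}P(y)\,p^{1+\theta}\le C\varepsilon/a.\tag{13}$$

Before stopping, idle runs have length at most $D$. Each switch is flipped at most once between consecutive readings, since a careful flip leaves its probability at most $1/2$. If $d_r(y)$ counts the readings on the path to $y$, it follows that $d(y)\le C_1(1+d_r(y))$ for a constant $C_1$.

Define $\tau$ by $\eta^\tau=f$, so that $\tau=(1+o(1))\log(1/f)/\log H$. Put

$$\Psi(y)=\gamma^{C_1d_r(y)}P(y)\,p^{1-\tau}(1-p)^\tau.$$

With $\sigma=(1-\tau)/(1+\theta)\in[1/2,1]$, Jensen's inequality and (13) give

$$\sum_{y\in\mathcal S}\Psi(y)\le(C\varepsilon/a)^\sigma.\tag{14}$$

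Choose $q\in(0,1)$ by

$$\frac q{1-q}=\min_{\text{sensing cells of }i}\frac{\mathrm{Ent}}{\tau\,\mathrm{KL}+2C_1/H}=(\Gamma+o(1))\log H.$$

We claim that, before stopping, the sum of $\Psi^q$ over the children of a node is at least its own value of $\Psi^q$.

- Idle steps and flips of other switches leave $\Psi$ unchanged.
- Before a careful flip of $i$, $p^{1-\tau}(1-p)^\tau\le\eta^\tau=f$. Afterwards $p\in[f,1/2]$, so the same expression is at least $f$.
- A reading of $i$ multiplies the sum by $\gamma^{C_1q}\sum_z(O_1^{1-\tau}O_0^\tau)^q$. By Jensen's inequality under $O_1$, this is at least $\exp[(1-q)\mathrm{Ent}-q\tau\,\mathrm{KL}-2qC_1/H]\ge1$.
- A reading of another switch has entropy at least $c$, by concavity of entropy. It multiplies the sum by at least $\exp[(1-q)c-2qC_1/H]$. This is at least 1 because $q/(1-q)=O(\log H)$.

At the root, $\Psi=1/2$. Hölder's inequality therefore gives

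$$2^{-q}\le\sum_{\mathcal S}\Psi^q\le|\mathcal S|^{1-q}\Big(\sum_{\mathcal S}\Psi\Big)^q.$$

With (14), this proves the first claim for $\omega=\sigma q/(1-q)$. For the informed bounds, Lemma 2 allows $a=1/H$, and $ca/\varepsilon\ge\varepsilon^{-1/3}$ when $\varepsilon\le H^{-2}$. ■

The exponent $\omega$ does not depend on $a$. Some $a>0$ exists for all continuous piecewise linear bounds, with finitely many pieces on the belief simplex, that differ wherever $m>0$. Indeed, the hypothesis need only be checked at the vertices of the common pieces. Refining such bounds offline therefore cannot remove the logarithm, unless they become exact at a belief with $m>0$.

The constant $\Gamma$ cannot be increased in general.

*Theorem 9:* In the parked task with the informed bounds, the lower and upper limits of $\log n(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ are both

$$(1+o(1))\,\frac{\mathrm{Ent}}{\mathrm{KL}}\cdot\frac{\log H}{\log(1/f)}.$$

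The same holds for $n^*(\varepsilon)$.

*Proof:* By Theorem 8, it suffices to bound $n(\varepsilon)$ from above. Fix $\xi\in(0,1)$, and let $H$ be large depending on $\xi$. Put $\Lambda=p/(1-p)$ and $\chi=\mu^{1+\lambda}\Lambda^\nu$, with $\lambda>-1$. A reading multiplies the sum of $\chi$ by at most

$$J(\lambda,\nu)=\sum_zO_1^{1+\lambda}(O_1/O_0)^\nu.$$

Near the origin, $\log J=-\lambda\,\mathrm{Ent}+\nu\,\mathrm{KL}+O(\lambda^2+\nu^2)$.

We first count nodes. Take $\lambda=\xi$, and a fixed $\nu\in(0,\xi]$ with $J<1$. A careful flip multiplies $\chi$ by at most $(2\eta)^\nu=o(1)$. Hence the sum of $\chi$ over all nodes reached by careful paths is finite. A node of mass at least $\zeta$ has $\Lambda\ge\zeta$. So there are $O(\zeta^{-1-2\xi})$ such nodes, which bounds the number of expansions before AEMS2 first selects a node of mass below $\zeta$.

We next bound the gap at that selection, when all leaves of $h^\dagger$ have mass below $2\zeta$. Fix $\ell$ with $\gamma^\ell\le H^{-2}$. Stop $h^\dagger$ at the first nodes with mass below $\zeta'=2\zeta\kappa^{-\ell}$. By (9), every earlier node has $\ell$ full levels. Truncating there gives a policy $h'$ with $V^*\le G(h')\le W(h')+H^{-2}$. The action at that node is therefore within $H^{-2}$ of optimal.

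The function $V^*(p)$ is convex, nonnegative and zero at 0, so it is nondecreasing. At $p=1$ flipping is optimal, and $V^*(1)\ge1-r$. A flip at $p$ has $p'\ge f$, so its optimal action value is at least $V^*(1)-(1-p)$. That of a reading is at most $\gamma V^*(1)$. Readings before stopping thus require $1-p\ge c/H$. Consequently $\Lambda\le CH$ up to and including the stopping nodes.

Now take

$$\nu=-(1-\xi)\frac{\log(1/f)}{\log H},\qquad\lambda=(1-\xi)\,\nu\,\frac{\mathrm{KL}}{\mathrm{Ent}}.$$

Then $\log J=\xi\nu\,\mathrm{KL}+O(\nu^2)<0$. A careful flip before stopping multiplies $\chi$ by at most

$$\Big(\frac{f+\eta}{1-\eta}\Big)^{1+\lambda}(CH/f)^{|\nu|}=f^\xi+o(1)<1.$$

So the stopping nodes have total $\chi$ at most 1, and hence total mass at most $\zeta'^{|\lambda|}(CH)^{|\nu|}$. By (2), (4) and (9), the gap is $O(\zeta^{|\lambda|})$ for fixed $H$. The upper limit is therefore at most

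$$\frac{1+2\xi}{|\lambda|}=\frac{1+2\xi}{(1-\xi)^2}\,\Gamma\log H.$$

As $\xi$ is arbitrary, the result follows. ■

### B. Uninformed bounds and the near-optimality exponent

We return to the task with all seven actions. An *idle word* is a sequence of moves and 'stay' actions, so there are $5^j$ words of length $j$. The first result shows that any constant slack in the upper bound destroys the logarithmic exponent.

*Proposition 10:* If $\bar V\ge V^*+a$ for some $a>0$, then, for any valid lower bound,

$$\liminf_{\varepsilon\to0}\frac{\log n^*(\varepsilon)}{\log(1/\varepsilon)}\ge(H-C\log H)\log5.$$

This includes the uninformed upper bound, which is $(1-r)H$ after our shift.

*Proof:* Let $d_1=\lceil C\log H\log(1/\varepsilon)\rceil$, and let $d_2$ be the largest integer with $a\gamma^{d_2}>2\varepsilon$. For small $\varepsilon$, $d_2>d_1$. Consider a policy that acts optimally for $d_1$ steps and then follows an idle word of length $d_2-d_1$. By Lemma 5 and $0\le V^*\le m$, it has $W\ge v^*-\varepsilon$.

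If a tree expands none of this policy's leaves, its truncation to the tree has $B\ge v^*-\varepsilon+a\gamma^{d_2}>v^*+\varepsilon$. The gap then exceeds $\varepsilon$. Different words have different leaves, so $n^*(\varepsilon)\ge5^{d_2-d_1}$. Finally, $1/\log(1/\gamma)\ge H-1$. ■

We now recall the definition of $\beta$ from [1]. The impact $\alpha(y)$ is the supremum of $\delta(h)$ over finite policies in which $y$ is a leaf of largest contribution. The set $Y_\varepsilon$ consists of the nodes with $\alpha(y)\ge\varepsilon$ that lie on an infinite policy of value at least $v^*-\alpha(y)$. Then $\beta$ is the least exponent with $|Y_\varepsilon|=\tilde O(\varepsilon^{-\beta})$.

*Proposition 11:* With the informed bounds, $\beta\ge cH^2$.

*Proof:* An optimal policy is careful, and it never takes $D+1$ consecutive idle steps because $V^*>0$. Its first reading thus occurs at depth at most $D$. Fix an infinite path of this policy, and let $y_1$ be an outcome of that reading which is off the path. By (9), $\mu(y_1)\ge c$.

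Let $\varepsilon$ be small, and let $y'$ be the first node on the path with mass at most $\varepsilon$. It lies below the first reading, and $\mu(y')\ge\kappa\varepsilon$. Append any idle word of length $j=\lfloor c_1H^2\log(1/\varepsilon)\rfloor$, reaching a node $y$ of mass at least $\kappa\varepsilon\gamma^j$.

Build a finite policy $h$ that follows the path to $y$, and takes $\ell$ further readings after each observation that leaves this path. By (9), some $\ell\le C(\log(1/\varepsilon)+j/H)$ makes all other leaf masses at most $\mu(y)/2$. By (4), $y$ then has the largest contribution. For a small enough constant $c_1$, the leaves below $y_1$ give

$$\alpha(y)\ge\delta(h)\ge\tfrac g2\,\gamma^\ell\mu(y_1)\ge c\sqrt\varepsilon\ge\varepsilon.$$

Acting optimally everywhere except between $y'$ and $y$ loses at most $g\mu(y')\le\varepsilon$. So $y\in Y_\varepsilon$ for every word, and $|Y_\varepsilon|\ge5^j$. ■

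For large $H$, this exceeds $\log(NM)/\log(1/\gamma)$, which a remark in [1] describes as the largest possible exponent. That remark therefore does not hold in general. The guarantee $\tilde O(n^{-1/\beta})$ is not contradicted, but here its rate $1/\beta$ is $O(H^{-2})$, while AEMS2 achieves a rate of order $1/\log H$.

## V. Conclusions and Future Work

For switch monitoring under Assumption 1, the exponent of AEMS2 with informed bounds is $\Theta(\log H)$, and no expansion rule improves this order. In the parked task, its leading constant is set by the entropy and divergence of the sensor and the failure rate of the arm.

The results are asymptotic in $H$, with constants that depend on the task, so they give no numerical prediction at the discount $0.95$ used in [1]. The lower bounds concern certified error in belief trees. They do not restrict solvers that share values between beliefs, and a planner may choose the right first action before it can certify it. It remains to treat conclusive readings and a bonus for 'stay', and to find the leading constant on general maps.
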